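# Optimal Utility Guarantees for Stochastic Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

An online service that learns from logged activity can promise each user a ceiling on the probability of being logged. Singla, Horvitz, Kamar, and White (2014) named this promise *stochastic privacy*. They bounded its cost for smooth submodular utilities when valuable users have many close neighbors. We give the best possible bound of this kind. With privacy risk $r$, a greedy lottery earns in expectation a $1-1/e$ fraction of the non-private optimum less a *substitution loss*. This loss measures the average value that each optimal user adds beyond one of $1/r$ substitutes. The substitutes may be shared among optimal users, and no metric or smoothness is required. More generally, $t/r$ substitutes yield the factor $1-e^{-\min\{t,1\}}$. We prove that both this factor and the coefficient of the loss are optimal, unconditionally for $t\le1$ and for polynomial-time procedures when $t>1$, unless NP = RP. The procedure also accommodates a different risk for each user.

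## 1 Introduction

Search engines and other online services improve by studying the activity of a sample of their users. Under stochastic privacy, the provider chooses at most $B$ users from a population $W$ to maximize a monotone submodular utility $f$, while no user is chosen with probability above $r$. This rules out logging the most valuable users outright. The provider must often settle for similar users, and the question is how much utility this costs.

Singla et al. (2014) gave three guarantees against the non-private optimum $f(\mathrm{Opt})$. For arbitrary $f$, they obtained $(1-1/e)\,r\,f(\mathrm{Opt})$ and showed that $r\,f(\mathrm{Opt})$ cannot be exceeded in the worst case. Their main results, Theorems 2 and 3 of that paper, concern utilities with smoothness $\lambda$ and diversification $\Upsilon$:

$$\mathbb E f(\mathrm{RandGreedy})\ge(1-1/e)\big(f(\mathrm{Opt})-\lambda\alpha_{rg}B\big),\tag{A}$$

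$$\mathbb E f(\mathrm{SPGreedy})\ge(1-1/e)f(\mathrm{Opt})-(2\lambda+\Upsilon)\alpha_{spg}B.\tag{B}$$

Bound (A) is stated with probability $1-\epsilon$. It requires the balls of radius $\alpha_{rg}$ around the optimal users to be disjoint and to hold $\frac1r\log\frac B\epsilon$ users each. In (B), the balls of radius $\alpha_{spg}$ around the greedy users must hold $1/r$ users each. The use of smoothness follows Mirzasoleiman et al. (2013).

The strongest later guarantee that we know of comes from work on fairness. Tang, Yuan, and Mensah-Boateng (2023) maximize a submodular function over distributions with constraints on expected group counts. With singleton groups, their ellipsoid algorithm earns $1-1/e$ times the value of the best *private* procedure, up to a small additive error. That benchmark already includes the cost of privacy. In the worst case, combining it with a bound on this cost loses the factor $1-1/e$ twice, as Section 4.4 shows.

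We show that the factor need be paid only once, however the neighborhoods overlap. Our procedure adapts Random Greedy (Buchbinder et al. 2014). Drawing from a wide set of good candidates is also used for robustness to deletions (Kazemi, Zadimoghaddam, and Karbasi 2018). The analysis uses the linear upper bounds on $f$ studied by Calinescu et al. (2007), together with an approximate form of Shearer's inequality (see Madiman and Tetali 2010). Our contributions are the following:

- A guarantee for every monotone submodular utility, with individual risks and any number of substitutes (Theorem 2). It removes the logarithm and the disjointness requirement from (A), and it closes the gap in the general case.
- Matching limits on its factor and its loss term (Theorem 4).
- A strengthening of (B) that has a smaller loss and holds on every run (Theorem 3).
- A sampled implementation that needs $O(r|W|/\epsilon^2)$ evaluations of $f$.

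## 2 Stochastic Privacy Overview

### 2.1 Users and Utility

Each user $w$ in the finite population $W$ accepts a risk $r_w\in[0,1]$. The utility $f:2^W\to\mathbb R_{\ge0}$ is monotone and submodular. It is computed from metadata, so evaluating it logs nobody. We write $f(A\mid S)=f(A\cup S)-f(S)$ and omit braces around singletons. Thus $f(v\mid w)$ is the value that $v$ adds once $w$ has been logged.

When all users have a *common risk* $r>0$, we put $m=\lceil1/r\rceil$. Statements that involve $m$ users assume $m\le|W|$.

### 2.2 Optimization Problem for Selective Sampling

Fix an integer budget $1\le B\le|W|$. As in the theorems of Singla et al., every user has unit cost. A procedure is *private* if its random output $S$ satisfies

$$|S|\le B\ \text{ always},\qquad \Pr[w\in S]\le r_w\ \text{ for all }w\in W.$$

Let $S^{\mathrm{Opt}}$ maximize $f$ over sets of at most $B$ users, and let $f(\mathrm{Opt})$ be its value. Let $f(\mathrm{Priv})$ be the largest expected utility of a private procedure with unlimited running time.

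## 3 Selective Sampling with Stochastic Privacy

We seek private procedures that are efficient and competitive with $f(\mathrm{Opt})$. Table 1 compares the three procedures below with the earlier ones.

| Procedure | Users needed within distance $\alpha$ | Utility | Evaluations of $f$ |
|---|---|---|---|
| RandGreedy (2014) | $\frac1r\log\frac B\epsilon$ per optimal user, disjoint | $(1-\frac1e)(f(\mathrm{Opt})-\lambda\alpha B)$ | $O(Br\lvert W\rvert)$ |
| SPGreedy (2014) | $\frac1r$ per greedy user | $(1-\frac1e)f(\mathrm{Opt})-(2\lambda+\Upsilon)\alpha B$ | $O(B\lvert W\rvert)$ |
| **LotteryGreedy** | $\frac1r$ per optimal user | $(1-\frac1e)(f(\mathrm{Opt})-\kappa\alpha B)$ | $O(B\lvert W\rvert)$ |
| **SampledLottery** | $\frac1r$ per optimal user | $1-\epsilon$ times the row above | $O(r\lvert W\rvert/\epsilon^2)$ |
| **TruncGreedy** | $\frac1r$ per greedy user | $(1-\frac1e)f(\mathrm{Opt})-1.31\,\kappa\alpha B$ | $O(B\lvert W\rvert)$ |

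*Table 1: Guarantees for common risk, with $\kappa=\min\{\Upsilon,2\lambda\}$. For the two lottery procedures, $\lambda$ may replace $\kappa$ when the balls are disjoint.*

### 3.1 Greedy Selection by Lottery: LotteryGreedy

We spread each user's risk over $B$ rounds by setting

$$q_w=1-(1-r_w)^{1/B}.$$

Bernoulli's inequality gives $q_w\ge r_w/B$. We treat these numbers as exact reals and write $q(A)=\sum_{w\in A}q_w$. A *feasible lottery* is a vector $p$ with $0\le p_w\le q_w$ and $\sum_wp_w\le1$.

> **Procedure 1: LotteryGreedy**
>
> Start with $S=\emptyset$ and repeat $B$ times:
> 1. Find a feasible lottery $p$ maximizing $\sum_wp_wf(w\mid S)$.
> 2. Draw user $w$ with probability $p_w$, and nobody with the remaining probability.
> 3. Add the drawn user, if any, to $S$.
>
> Output $S$.

Step 1 sorts the users by marginal gain and fills their caps $q_w$ in that order until the total reaches one or the list ends. For a small common risk, the draw is essentially uniform over the top $B/r$ users.

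Whatever the history, a round draws $w$ with probability at most $q_w$. Hence $w$ is never drawn with probability at least $(1-q_w)^B=1-r_w$, and the procedure is private.

### 3.2 Lottery on a Sample: SampledLottery

Subsampling speeds up each round, in the manner of Buchbinder, Feldman, and Schwartz (2015) and Mirzasoleiman et al. (2015). Fix an integer $K$. In each round, every user $w$ independently receives a Poisson number of tickets with mean $Kq_w$. We evaluate the marginal gains of ticket holders and keep the $K$ best tickets, or all of them if there are fewer. Each kept ticket is then drawn with probability $1/K$.

A round draws $w$ with probability at most $Kq_w/K=q_w$, so this procedure is private as well.

### 3.3 Obfuscation with Early Stopping: TruncGreedy

This variant of SPGreedy assumes a common risk and a metric on $W$. It computes the ordinary greedy sequence $g_1,\dots,g_B$ without logging anyone. Let $\psi_i$ consist of the $m$ users nearest to $g_i$, and let $k$ be the largest index for which $\psi_1,\dots,\psi_k$ are pairwise disjoint. The output contains one uniformly random user from each of these $k$ sets. Every user is selected with probability at most $1/m\le r$.

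## 4 Performance Analysis

We treat arbitrary utilities first, then state the main bounds, and finally show that they are tight. All proofs are in the appendices.

### 4.1 General Case

**Theorem 1.** *For common risk $r$,*
$$\mathbb E f(\mathrm{LotteryGreedy})\ge\min\{r,\,1-1/e\}\cdot f(\mathrm{Opt}).$$

This factor is optimal for every $r$. The one-user example of Singla et al. excludes a factor above $r$. Feige (1998) excludes a constant above $1-1/e$ in polynomial time, unless NP = RP. Up to sampling error, Theorem 1 could also be derived from measured continuous greedy (Feldman, Naor, and Schwartz 2011). Here it is the simplest case of Theorem 2.

### 4.2 Smoothness, Diversification, and Substitutes

Let $D$ be a metric on $W$, and let $N_\alpha(w)=\{v:D(v,w)\le\alpha\}$. The first two definitions are those of Singla et al.

**Definition 1.** The utility has *smoothness* $\lambda$ if $|f(S)-f(\widetilde S)|\le\lambda\alpha|S|$ whenever $\widetilde S$ arises from $S$ by exchanging each $s\in S$ for a member of $N_\alpha(s)$.

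**Definition 2.** The utility has *diversification* $\Upsilon$ if $f(w\mid S)\le\Upsilon\min_{s\in S}D(s,w)$ for all $w$ and all nonempty $S$.

Put $\kappa=\min\{\Upsilon,2\lambda\}$, where either parameter may be infinite.

**Lemma 1.** *We have $f(v\mid w)\le\kappa D(v,w)$ for all $v\ne w$. Conversely, if $f(v\mid w)\le D(v,w)$ for all $v,w$, then Definitions 1 and 2 hold with $\lambda=\Upsilon=1$.*

The bound by $2\lambda$ uses the fact that Definition 1 lets two users have the same replacement. Our main theorem dispenses with the metric and works directly with the values $f(v\mid w)$.

**Definition 3.** For $\gamma>0$, a set $P\subseteq W$ is a *$\gamma$-pool* if $1-\prod_{u\in P}(1-r_u)\ge\gamma$. The *substitution loss* of a user $o$ with respect to $P$ is

$$\ell(o,P)=\frac1{q(P)}\sum_{u\in P}q_u\,f(o\mid u).$$

For common risk, $\ell$ is a plain average, and any set of at least $t/r$ users is a $(1-e^{-t})$-pool.

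### 4.3 Performance Bounds

**Theorem 2 (main result).** *The following hold for every monotone submodular $f$ and arbitrary risks.*

*(i) Let $0<\gamma\le1-1/e$ and $|O|\le B$. Assign to each $o\in O$ a $\gamma$-pool $P_o$, with arbitrary overlaps allowed. Then*

$$\mathbb E f(\mathrm{LotteryGreedy})\ \ge\ \gamma\Big(f(O)-\sum_{o\in O}\ell(o,P_o)\Big).$$

*(ii) $\mathbb E f(\mathrm{LotteryGreedy})\ge(1-1/e)f(\mathrm{Priv})$.*

The procedure is not told $O$, $\gamma$, or the pools, so it meets all of these bounds at once. Part (ii) recovers the guarantee of Tang et al. for this problem, with no additive error and $O(B|W|)$ evaluations. Part (i) is the main improvement.

The difficulty in (i) is overlap. A user who belongs to many pools can be logged with probability only $r_u$, so we cannot simply draw a substitute from each pool. Lemma 2 shows that such a user has a correspondingly large marginal gain, which compensates for being counted only once.

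For common risk, let $\rho(o)$ be the mean distance from $o$ to its $m$ nearest users, itself included. Let $\alpha_{opt}$ be the least $\alpha$ with $|N_\alpha(o)|\ge1/r$ for all $o\in S^{\mathrm{Opt}}$.

**Corollary 1.** *For common risk,*

$$\mathbb E f(\mathrm{LotteryGreedy})\ge(1-1/e)\Big(f(\mathrm{Opt})-\kappa\sum_{o\in S^{\mathrm{Opt}}}\rho(o)\Big)\ge(1-1/e)\big(f(\mathrm{Opt})-\kappa\alpha_{opt}B\big).$$

*If the balls of radius $\alpha_{opt}$ around the optimal users are disjoint, the last bound also holds with $\lambda$ in place of $\kappa$.*

Under the hypothesis of (A), with $\log(B/\epsilon)\ge1$, we have $\alpha_{opt}\le\alpha_{rg}$, so these balls are disjoint. The corollary therefore implies the inequality in (A), as a bound on the unconditional expectation. It also applies when the balls overlap or hold only $1/r$ users.

Bound (B) uses the radius $\alpha_{spg}$, the least $\alpha$ with $|N_\alpha(g_i)|\ge1/r$ for all greedy users $g_i$. This radius may be larger or smaller than $\alpha_{opt}$, so we improve (B) separately.

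**Theorem 3.** *For common risk, every possible output $S$ of TruncGreedy satisfies*

$$f(S)\ge(1-1/e)f(\mathrm{Opt})-(2-\ln2)\,\kappa\,\alpha_{spg}B.$$

Since $\kappa\le(2\lambda+\Upsilon)/2$, this loss is at most $0.66$ times the loss in (B). Only one of $\lambda$ and $\Upsilon$ needs to be finite.

**Proposition 1.** *Let $0<\epsilon<1$ and $K=\lceil1/(4\epsilon^2)\rceil$. SampledLottery satisfies Theorems 1 and 2 and Corollaries 1 and 2 with their lower bounds multiplied by $1-\epsilon$. For common risk $r\le1/2$, it makes $O(1+r|W|/\epsilon^2)$ evaluations of $f$ in expectation.*

### 4.4 Optimality of the Bounds

Call an instance with common risk a *$(t,\theta)$-instance* if the members of an optimal set have pools of $t/r$ users each, with total substitution loss at most $\theta f(\mathrm{Opt})$. Call it *metric* if, in addition, some metric gives $\lambda=\Upsilon=1$ and places each pool within distance $\theta f(\mathrm{Opt})/B$ of its owner. On every $(t,\theta)$-instance, Theorem 2 guarantees

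$$\big(1-e^{-\min\{t,1\}}\big)(1-\theta)f(\mathrm{Opt}).$$

**Theorem 4.** *Fix rational numbers $t>0$, $\theta\in(0,1)$, and $\epsilon\in(0,1)$.*

*(a) Some $(t,\theta)$-instance has $f(\mathrm{Priv})\le(1-e^{-t}+\epsilon)(1-\theta)f(\mathrm{Opt})$. The instance is metric if $\theta$ is close enough to $1$, depending on $t$ and $\epsilon$.*

*(b) Let $t\ge1$. Unless NP = RP, no polynomial-time private procedure has expected utility at least $(1-1/e+\epsilon)(1-\theta)f(\mathrm{Opt})$ on all metric $(t,\theta)$-instances. This holds even for weighted coverage functions with disjoint pools.*

The guarantee is thus optimal for every pair $(t,\theta)$. In particular, the loss $\Upsilon\alpha_{opt}B$ in Corollary 1 cannot be multiplied by a constant below one. The same is true of $\lambda\alpha_{opt}B$ in the disjoint case.

Part (a) also separates our result from guarantees relative to $f(\mathrm{Priv})$. For $t=1$, the bound $(1-1/e)f(\mathrm{Priv})$ certifies only about $0.40\,(1-\theta)f(\mathrm{Opt})$ on these instances. Theorem 2(i) certifies $0.63\,(1-\theta)f(\mathrm{Opt})$, which is essentially all that any private procedure can earn.

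## 5 Application to Web Search Personalization

The case study of Singla et al. serves each member of a population $C$ with data from the nearest logged user. For a fixed nonempty set $X$ of reference locations in the same metric space, the utility is

$$f(S)=\frac1{|C|}\sum_{v\in C}\big(D(v,X)-D(v,S\cup X)\big),$$

where $D(v,A)=\min_{a\in A}D(v,a)$. Let $o(v)$ be the member of a nonempty optimal set $S^{\mathrm{Opt}}$ that is nearest to $v$.

**Corollary 2.** *For this utility and common risk,*

$$\mathbb E f(\mathrm{LotteryGreedy})\ge(1-1/e)\Big(f(\mathrm{Opt})-\frac1{|C|}\sum_{v\in C}\rho(o(v))\Big).$$

The subtracted term is at most $\alpha_{opt}$, with no factor $B$. The smoothness calculation of Singla et al. for this utility also avoids that factor, but their argument needs the worst-case radius $\alpha_{rg}$ and disjoint balls. Here an optimal user in a sparse region matters only in proportion to the population it serves.

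## 6 Discussion

We determined the worst-case expected utility available under stochastic privacy in terms of the number and quality of substitutes. One greedy lottery attains it throughout, without access to a metric.

Some questions remain open. Theorem 2 concerns expectations and does not replace the tail guarantee behind (A). Theorem 3 holds on every run, but we have not shown that $2-\ln2$ is optimal. The instances in Theorem 4 have small $r$, so lower-order gains may be possible at a fixed risk. Unequal incentive costs, and an empirical comparison on search logs, are also left to future work.

## Appendix A: Proof of Lemma 1

Definition 2 with $S=\{w\}$ gives $f(v\mid w)\le\Upsilon D(v,w)$. Definition 1 with $S=\{v,w\}$, $\widetilde S=\{w\}$, and $\alpha=D(v,w)$ gives $f(v\mid w)\le2\lambda D(v,w)$.

For the converse, submodularity gives $f(w\mid S)\le f(w\mid s)\le D(w,s)$ for each $s\in S$. Hence $\Upsilon=1$ is valid. If each $s\in S$ is replaced by $\tilde s\in N_\alpha(s)$, then

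$$f(S)-f(\widetilde S)\le\sum_{s\in S}f(s\mid\tilde s)\le\alpha|S|,\qquad f(\widetilde S)-f(S)\le\sum_{s\in S}f(\tilde s\mid s)\le\alpha|S|.$$

Hence $\lambda=1$ is valid. ∎

## Appendix B: Proof of Theorems 1 and 2

We use two lemmas. The first handles overlapping pools. Its proof adapts the chain-rule argument for Shearer's inequality and fractional subadditivity (Madiman and Tetali 2010).

**Lemma 2.** *Let $g$ be monotone and submodular with $g(\emptyset)=0$. Let $O=\{o_1,\dots,o_k\}$ and $O_i=\{o_1,\dots,o_i\}$. Let $\mu_1,\dots,\mu_k$ be probability distributions on $W$, and put $y_u=\max_i\mu_i(u)$. Then*

$$g(O)\le\sum_uy_u\,g(u)+\sum_{i=1}^k\sum_u\mu_i(u)\,g(o_i\mid O_{i-1}\cup\{u\}).$$

*Proof.* Put $I_i(u)=g(u\mid O_{i-1})-g(u\mid O_i)$. This is nonnegative by submodularity and monotonicity. Expanding $g(O_i\cup\{u\})-g(O_{i-1})$ in both orders gives, for every $u\in W$,

$$g(o_i\mid O_{i-1})=I_i(u)+g(o_i\mid O_{i-1}\cup\{u\}).$$

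Average this identity over $u\sim\mu_i$ and sum over $i$. The left side becomes $g(O)$. The terms $I_i(u)$ telescope:

$$\sum_u\sum_i\mu_i(u)I_i(u)\le\sum_uy_u\sum_iI_i(u)=\sum_uy_u\big(g(u)-g(u\mid O)\big)\le\sum_uy_u\,g(u).\qquad∎$$

The second lemma is the usual greedy recurrence.

**Lemma 3.** *Let $\tau\in[0,1]$ and $V\in\mathbb R$. Suppose that for every $S\subseteq W$ some feasible lottery $p$ satisfies*

$$\sum_up_uf(u\mid S)\ge\tau\,(V-f(S)).\tag{1}$$

*Then $\mathbb E f(\mathrm{LotteryGreedy})\ge(1-(1-\tau)^B)V$.*

*Proof.* Let $S_i$ be the selection after round $i$. Each round uses the best feasible lottery, so

$$\mathbb E[V-f(S_i)\mid S_{i-1}]\le(1-\tau)(V-f(S_{i-1})).$$

Iterating and using $f(\emptyset)\ge0$ gives $V-\mathbb E f(S_B)\le(1-\tau)^BV$. ∎

**Proof of Theorem 2(i).** We may assume $O\neq\emptyset$. Put $\tau=1-(1-\gamma)^{1/B}$. Since $\gamma\le1-1/e$, we have $\tau\le1-e^{-1/B}\le1/B$. Every pool satisfies

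$$q(P_o)\ge1-\prod_{u\in P_o}(1-q_u)=1-\Big(\prod_{u\in P_o}(1-r_u)\Big)^{1/B}\ge\tau.$$

Let $\mu_o(u)=q_u/q(P_o)$ for $u\in P_o$, and let $\mu_o(u)=0$ otherwise. Put $y_u=\max_{o\in O}\mu_o(u)$ and $p=\tau y$. The last display gives $p_u\le q_u$. Also $\sum_up_u\le\tau|O|\le1$. Hence $p$ is a feasible lottery.

Fix $S$ and apply Lemma 2 to $g=f(\cdot\mid S)$. Monotonicity gives $g(O)\ge f(O)-f(S)$. Submodularity gives $g(o_i\mid O_{i-1}\cup\{u\})\le f(o_i\mid u)$. Therefore

$$f(O)-f(S)\le\sum_uy_uf(u\mid S)+\sum_{o\in O}\ell(o,P_o).$$

Multiplying by $\tau$ yields (1) with $V=f(O)-\sum_o\ell(o,P_o)$. Lemma 3 completes the proof, because $1-(1-\tau)^B=\gamma$. ∎

**Proof of Theorem 2(ii).** Let $T$ be the output of a best private procedure, and put $p_u=\Pr[u\in T]/B$. Then $p_u\le r_u/B\le q_u$ and $\sum_up_u\le1$. For every fixed $S$,

$$\sum_up_uf(u\mid S)=\frac1B\,\mathbb E\sum_{u\in T}f(u\mid S)\ge\frac1B\big(f(\mathrm{Priv})-f(S)\big).$$

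Apply Lemma 3 with $\tau=1/B$ and use $(1-1/B)^B\le1/e$. ∎

**Proof of Theorem 1.** Apply Theorem 2(i) with $O=S^{\mathrm{Opt}}$, $P_o=\{o\}$, and $\gamma=\min\{r,1-1/e\}$. Each loss equals $f(o\mid o)=0$. ∎

## Appendix C: Proof of Corollaries 1 and 2

**Corollary 1.** The $m$ users nearest to $o$ form a $(1-1/e)$-pool $P_o$. Lemma 1 gives $\ell(o,P_o)\le\kappa\rho(o)$, and $\rho(o)\le\alpha_{opt}$ for optimal users. Theorem 2(i) now yields both inequalities.

If the balls are disjoint, draw one uniformly random user from each. This procedure is private, and Definition 1 shows that its utility is at least $f(\mathrm{Opt})-\lambda\alpha_{opt}B$. Theorem 2(ii) gives the last claim. ∎

**Corollary 2.** For $o\in S^{\mathrm{Opt}}$, let $\mu_o$ be uniform on the $m$ users nearest to $o$. Put $y_u=\max_o\mu_o(u)$. Then $y_u\le r$ and $\sum_uy_u\le B$, so $y/B$ is a feasible lottery.

The function $f_v(S)=D(v,X)-D(v,S\cup X)$ is the maximum of the weights $D(v,X)-D(v,s)$ over $s\in S$ and of zero. It is therefore monotone and submodular.

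Apply Lemma 2 to $f_v(\cdot\mid S)$, listing $o(v)$ first. The conditional terms with $i\ge2$ vanish, because no optimal user is closer to $v$ than $o(v)$. For $i=1$, the triangle inequality bounds the conditional term by $f_v(o(v)\mid u)\le D(o(v),u)$. Thus

$$f_v(S^{\mathrm{Opt}})-f_v(S)\le\sum_uy_uf_v(u\mid S)+\rho(o(v)).$$

The vector $y$ does not depend on $v$. Averaging over $v$ gives (1) with $\tau=1/B$ and $V=f(\mathrm{Opt})-\frac1{|C|}\sum_v\rho(o(v))$. If $V\ge0$, Lemma 3 gives the claim. If $V<0$, the claim is trivial. ∎

## Appendix D: Proof of Theorem 3

Write $a=\kappa\alpha_{spg}$, $G=\{g_1,\dots,g_k\}$, $x=k/B$, and $\Delta=f(\mathrm{Opt})-f(G)\ge0$. The greedy analysis of Nemhauser, Wolsey, and Fisher (1978) gives

$$\Delta\le e^{-x}f(\mathrm{Opt}),\qquad\text{and}\qquad\Delta\le B\,f(g_{k+1}\mid G)\ \text{ if }k<B.$$

The user $s_i$ drawn from $\psi_i$ is within distance $\alpha_{spg}$ of $g_i$. Lemma 1 therefore gives

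$$f(G)\le f(S)+\sum_{i\le k}f(g_i\mid s_i)\le f(S)+aBx.$$

Using $f(\mathrm{Opt})\ge e^x\Delta$, we obtain

$$(1-1/e)f(\mathrm{Opt})-f(S)\le\Delta-\frac{f(\mathrm{Opt})}e+aBx\le\Delta(1-e^{x-1})+aBx.\tag{2}$$

If $k=B$, the right side is $aB$, which suffices.

If $k<B$, then $\psi_{k+1}$ meets some $\psi_j$ with $j\le k$. Hence $D(g_{k+1},g_j)\le2\alpha_{spg}$. As in the analysis of SPGreedy, this collision bounds the remaining gains:

$$f(g_{k+1}\mid G)\le f(g_{k+1}\mid g_j)\le2a.$$

So $\Delta\le2aB$, and the right side of (2) is at most $aB(2-2e^{x-1}+x)$. This concave function of $x$ is largest at $x=1-\ln2$, where it equals $(2-\ln2)aB$. ∎

## Appendix E: Proof of Proposition 1

Let $\phi(z)=\mathbb E\min\{Y_z,K\}$, where $Y_z$ is Poisson with mean $z$. We have $\phi(0)=0$ and $\phi'(z)=\Pr[Y_z<K]$, so $\phi$ is increasing and concave. Also

$$\phi(K)=K-\tfrac12\mathbb E|Y_K-K|\ge K-\tfrac12\sqrt K\ge(1-\epsilon)K.$$

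It follows that $\phi(z)\ge(1-\epsilon)\min\{z,K\}$ for all $z\ge0$.

Fix the current selection $S$, and put $A_h=\{u:f(u\mid S)>h\}$. The number of tickets held in $A_h$ is Poisson with mean $Kq(A_h)$. For every feasible lottery $p$, the expected gain of the round is therefore

$$\frac1K\int_0^\infty\phi(Kq(A_h))\,dh\ge(1-\epsilon)\int_0^\infty\min\{q(A_h),1\}\,dh\ge(1-\epsilon)\sum_up_uf(u\mid S).$$

Thus the proof of Lemma 3 applies with $(1-\epsilon)\tau$ in place of $\tau$. By concavity in $\tau$,

$$1-(1-(1-\epsilon)\tau)^B\ge(1-\epsilon)\big(1-(1-\tau)^B\big).$$

All the listed guarantees come from Lemma 3 and are trivial when $V<0$, so the utility claim follows.

Apart from $f(\emptyset)$, we evaluate $f$ at most once per ticket. For $r\le1/2$, the expected number of tickets is $BKq(W)\le K|W|\ln\frac1{1-r}\le2Kr|W|$. ∎

## Appendix F: Proof of Theorem 4

**Part (a).** We adapt the standard integrality-gap instance for maximum coverage (Ageev and Sviridenko 2004). Choose an integer $k>t$, and then an integer $n>k$, so large that

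$$\xi=\frac{tn}{k(n-k+1)}\le1\qquad\text{and}\qquad(1-\xi)^k\ge e^{-t}-\epsilon/2.$$

Put $B=\binom nk$ and $a=\theta/(1-\theta)$. Choose an integer $j$ so large that $r=t/(kj)$ satisfies $r(1+a)\le\epsilon/2$.

The utility is a weighted coverage function. Each $k$-subset $z$ of $[n]$ is an item of weight $1$. There are two kinds of users:

- For each $z$, a user $o_z$ covers $z$ and a separate item of weight $a$ that nobody else covers.
- For each $i\in[n]$, there are $j$ users of *type* $i$. Each covers all the items $z$ that contain $i$.

The $B$ users $o_z$ cover everything. Hence $f(\mathrm{Opt})=(1+a)B$ and $(1-\theta)f(\mathrm{Opt})=B$. The pool of $o_z$ consists of the $kj=t/r$ users whose type lies in $z$. Each such user $u$ has $f(o_z\mid u)=a$, so the total loss is $aB=\theta f(\mathrm{Opt})$.

Consider any private procedure, and let $J$ be the number of distinct types it selects. Then $\mathbb E J\le njr=nt/k$. The fraction of $k$-subsets that contain no selected type is

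$$\binom{n-J}k\Big/\binom nk\ \ge\ \max\Big\{0,\,1-\frac J{n-k+1}\Big\}^k.$$

The right side is convex and nonincreasing in $J$. By Jensen's inequality, its expectation is at least $(1-\xi)^k$. The typed users therefore cover expected weight at most $(1-e^{-t}+\epsilon/2)B$. The users $o_z$ add at most $r(1+a)B\le\epsilon B/2$ in expectation. This proves the bound.

Now suppose $\theta$ is so close to $1$ that $a\ge\binom{n-1}{k-1}$, which is the value of one typed user. Put $D=a$ between $o_z$ and each member of its pool, and $D=2a$ for all other pairs of distinct users. This is a metric. For pairs at distance $a$, both conditional values are at most $a$. For the other pairs, $f(v\mid w)\le f(v)\le1+a\le2a$. Lemma 1 gives $\lambda=\Upsilon=1$, and $a=\theta f(\mathrm{Opt})/B$, so the instance is metric. If one also wants $B\le r|W|$, as Singla et al. assume, users of zero value can be added at distance $2a$ from everyone. ∎

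**Part (b).** We use the following result of Feige (1998, proof of Theorem 5.3). For every fixed $\eta>0$, given $n$ subsets of a universe and an integer $B\le n$, it is NP-hard to distinguish these cases:

- *Yes:* some $B$ of the sets cover the universe.
- *No:* any $B$ of the sets cover at most a $1-1/e+\eta$ fraction of it.

Take $\eta=\epsilon(1-\theta)/3$, $M=\lceil tn/(\eta B)\rceil$, and $r=t/M\le\eta B/n$. For each set, create a cluster of $M$ users and mark one of them. Let $c(S)$ be the fraction of the universe covered by the sets whose clusters meet $S$. Define the weighted coverage function

$$f(S)=(1-\theta)\,c(S)+\frac\theta B\,\big|\{w\in S:w\text{ is marked}\}\big|.$$

Distinct users are at distance $\theta/B$ within a cluster and at distance $1$ otherwise. This is a metric with $f(v\mid w)\le D(v,w)$, so $\lambda=\Upsilon=1$ by Lemma 1. The construction takes polynomial time.

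In the yes case, the marked users of a cover give $f(\mathrm{Opt})=1$. Their clusters are disjoint pools of $t/r$ users within distance $\theta/B$, with total loss at most $\theta$. So the instance is a metric $(t,\theta)$-instance.

For a private procedure, the marked-user term has expectation at most $(\theta/B)nr\le\eta$. If the procedure earns $(1-1/e+\epsilon)(1-\theta)$, then

$$\mathbb E\,c(S)\ge1-1/e+\epsilon-\frac\eta{1-\theta}\ge1-1/e+2\eta.$$

Since $c\le1$, the event $c(S)>1-1/e+\eta$ has probability at least $\eta$. In the no case, this event is impossible for $|S|\le B$. Running the procedure $O(1/\eta)$ times and testing for the event therefore distinguishes the two cases with one-sided error, which gives NP = RP. ∎
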